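# RNNs can generate deterministic languages of bounded center-embedding with optimal memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks generate well-nested brackets of $k$ types and depth $m$ with $\Theta(m\log k)$ hidden units. We ask how far this extends from brackets to grammars. We study the sentences of a context-free grammar whose center-embedding depth is at most $m$, with a $k$-valued agreement feature on each dependency. Known constructions for these languages are exponential in $m$. We prove that every deterministic (LR(1)) grammar has a computable integer exponent $\delta$ such that a finite-precision Simple RNN with $O(m^\delta\log km)$ hidden units generates the language, while any algorithm needs $\Omega(m^\delta\log k)$. RNNs are thus optimal for every such grammar when $k\ge m$. Every exponent occurs, so the memory cost of center-embedding need not be linear. For arbitrary unambiguous grammars the optimum can be exponential, and for fixed $k$ we prove that RNNs stay within a polynomial of it.

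## 1 Introduction

Recurrent neural networks (RNNs) read a sentence with a memory of fixed size, yet they capture much of its hierarchical syntax. Hewitt et al. (2020) offered an explanation. People rarely center-embed deeply, and bounded nesting is cheap. For Dyck-$(k,m)$, the language of $k$ kinds of brackets nested at most $m$ deep, a finite-precision RNN needs only $\Theta(m\log k)$ hidden units, as few as any algorithm. They asked which broader class of bounded hierarchical languages RNNs can generate efficiently.

The natural candidates are context-free languages restricted to center-embedding depth $m$. Among these, brackets are unusually easy, because every token announces whether it opens a dependency. Under other grammars, at most $m$ words are waiting for a dependent at any time, but a left-to-right generator may not know *which* words they are. The standard solution tracks every possibility and uses exponentially many units.

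Our main contribution determines the true cost for every deterministic grammar. With $k$-valued agreement and $k\ge m$, it is
$$\Theta(m^{\delta}\log k),$$
where $\delta$ is an integer computable from the grammar. The lower bound holds for all algorithms. The upper bound is attained by a Simple (Elman) RNN with binary hidden units and one update per token. Brackets have $\delta=1$, and every larger exponent also occurs.

We then consider all unambiguous grammars. Some need $2^{\Omega(m)}$ memory, even though they are deterministic when read backwards. We show that memory is nevertheless the only obstacle: with a fixed number of agreement values, a polynomial-size RNN exists whenever any generator with polynomial memory does.

### 1.1 Motivating bounded center-embedding

Consider the prefix

> *We met the friend of the sisters of the lawyer of the owners …*

It is right-branching and can be extended indefinitely without burdening a listener (Miller and Chomsky, 1963). Still, a later relative clause may attach to an earlier noun and agree with it.

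A bottom-up parser keeps all these nouns on its stack. Bounding its stack height would therefore exclude easy sentences. A left-corner parser uses a stack proportional to center-embedding depth (Abney and Johnson, 1991; Resnik, 1992), but it must guess which nouns will be needed. The state of an RNN is a function of the prefix, so it cannot guess. Our results measure what it costs to do without guessing.

## 2 Related Work

Bounded center-embedding yields regular languages (Chomsky, 1959). Left-corner methods give nondeterministic automata for them with exponentially many states in $m$ (Johnson, 1998), and hence RNNs of exponential size. We know of no better general bound, even for deterministic grammars.

The closest work is Svete et al. (2024), who extend the construction of Hewitt et al. (2020) to automata with a bounded stack and a restricted form of update. Korsky and Berwick (2019) and Bhattamishra et al. (2020) simulate stacks using precision that grows with stack height. These results do not apply here, because the deterministic parser's stack is unbounded on our languages. Bounded Dyck languages have also been studied for Transformers (Yao et al., 2021) and state space models (Sarrof et al., 2024).

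Determinizing bounded-height pushdown automata can have doubly exponential cost (Bednárová et al., 2014). Our exponential example exhibits this phenomenon in one fixed unambiguous grammar. Our polynomial examples were suggested by the count of bounded-length subsequence sets in Karandikar et al. (2015).

Our proofs borrow distance automata (Hashiguchi, 1982), the idea of reading a growth degree from pumping patterns (Weber and Seidl, 1991), linear speedup (Hartmanis and Stearns, 1965), global rebuilding (Overmars, 1983), and graph-structured stacks (Lang, 1974; Tomita, 1988).

## 3 Preliminaries and definitions

### 3.1 Formal languages

A grammar $G$ has terminals $\Sigma$, nonterminals $N$, start symbol $S$, and rules $A\to BC$ or $A\to a$. We assume that every nonterminal occurs in some parse tree and that some rule is binary. Let $\rho$ be the number of *right-recursive* nonterminals, those with $A\Rightarrow^+\alpha A$.

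We call $G$ *deterministic* if it is LR(1). Such a grammar is unambiguous. Its trees are built by a shift-reduce parser whose action depends on the next terminal and on the state of a finite automaton run over the stack labels (Knuth, 1965).

At each binary node of a parse tree, we say that the first word of the left child *governs* the first word of the right child. Every word but the first has exactly one governor.

**Definition 1 (depth).** Word $s$ is *pending* at word $t$ if $s<t$ and $s$ governs a word after $t$. The *depth* of a tree is the largest number of words pending at any word.

The number pending at $t$ is the number of times the path from the root to $t$ follows a left edge by a right edge (Lemma 1). Up to an additive constant, this is the usual left-corner measure of center-embedding.

**Definition 2 (bounded languages).** $L_G(m)$ is the set of sentences with a parse tree of depth at most $m$.

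For $k\ge2$, the language $L_G(k,m)$ adds agreement. Its tokens are triples $(a,i,g)$ of a terminal, a *feature* $i\in\{1,\dots,k\}$, and a *mark* $g\in\{0,\dots,k\}$. A string belongs to it if its terminals have a parse tree of depth at most $m$ in which each word's mark is either $0$ (agreement is not expressed) or the feature of its governor.

All strings end with a special symbol $\omega$. Features play the role of the $k$ bracket types.

**Definition 3 (live words).** A word of a terminal string $u$ is *live* if it governs a word beyond $u$ in some tree of depth at most $m$ whose yield begins with $u$. Let $\lambda_G(m)$ be the supremum, over $u$, of the number of live words.

### 3.2 Recurrent neural networks

A *Simple RNN* with $d$ hidden units computes
$$h_0=\mathbf 0,\qquad h_t=\sigma(Wh_{t-1}+Ux_t+b_h)\in\mathbb R^d,$$
where $x_t$ is the one-hot vector of token $t$. Its next-token distribution is $\mathrm{softmax}(Vh_t+b_v)$.

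We use the finite-precision setting of Hewitt et al. (2020). Each hidden unit holds $O(1)$ bits, and the sigmoid $\sigma$ is exactly $0$ or $1$ outside a fixed interval. Our units only take the values $0$ and $1$.

### 3.3 Formal language generation

Following the same work, a model *generates* a language if, for some $\epsilon>0$, the language consists of exactly the strings all of whose tokens, including $\omega$, have conditional probability at least $\epsilon$.

Call a string *viable* if it is a prefix of a member. Our networks have a stronger property: after every viable prefix, the tokens of probability at least $\epsilon$ are exactly those that keep it viable.

## 4 Formal results

Constants may depend on $G$, and asymptotic statements are for sufficiently large $m$. We first determine how many words a deterministic grammar can keep live.

**Theorem 1 (the exponent of a grammar).** *For every deterministic grammar $G$ there is an integer $\delta$ with $0\le\delta\le\rho+1$, computable from $G$, such that $\lambda_G(m)=\Theta(m^\delta)$.*

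An RNN needs little more room than these words occupy.

**Theorem 2 (deterministic grammars).** *For every deterministic grammar $G$, a Simple RNN with $O(m^\delta\log km)$ hidden units generates $L_G(k,m)$. For $L_G(m)$, $O(m^\delta\log m)$ units suffice.*

Without determinism we lose at most a polynomial.

**Theorem 3 (all grammars).** *For every grammar $G$ and fixed $k$, Simple RNNs with $(m+\lambda_G(m))^{O(1)}$ hidden units generate $L_G(m)$ and $L_G(k,m)$.*

**Lower bounds.** These apply to any generator that updates a finite state deterministically and predicts from that state, with no restriction on computation.

**Theorem 4.** *If $G$ is unambiguous, every generator of $L_G(k,m)$ needs at least $\lambda_G(m)\log_2 k$ bits of state.*

**Corollary.** *If $G$ is deterministic and $k\ge m$, the smallest Simple RNN for $L_G(k,m)$ has $\Theta(m^\delta\log k)$ units, and no algorithm uses asymptotically less memory. If $G$ is unambiguous and $k$ is fixed, the following are equivalent:*

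1. *$L_G(k,m)$ has Simple RNNs of size polynomial in $m$.*
2. *It has generators of any kind with polynomial memory.*
3. *$\lambda_G$ is polynomially bounded.*

High exponents and exponential growth both occur, even without agreement.

**Theorem 5.** *(a) For each $\rho\ge0$ there is a deterministic grammar with $\rho$ right-recursive nonterminals and $\delta=\rho+1$, for which generating $L_G(m)$ requires $\Omega(m^{\rho+1})$ bits.*

*(b) There is an unambiguous grammar for which generating $L_G(m)$ requires $2^{\Omega(m)}$ bits.*

The next two sections give the ideas. The Appendix gives complete proofs.

## 5 Counting live words

The following example shows how many more than $m$ words can be live. A sentence first writes out a text and then erases it from right to left. One command erases a single bit and must repeat it. Another erases back through the last separator. Each command costs at most one level of embedding, while skipped text is right-branching and costs nothing.

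If the text has $m/2$ rows of $m/2$ bits, any row can be queried within depth $m$. The generator must therefore remember all $m^2/4$ bits. Each further kind of separator multiplies the memory by another factor of order $m$.

This is essentially the only source of growth. The possible completions of a parser stack correspond to runs of a finite automaton that pay one unit for each pending word. A run of cost $m$ pays in at most $m$ regions of the stack. Given many more than $m$ regions that can each be pumped to degree $j$, we can find several whose runs cross one another's regions for free. Ramsey's theorem then gives a region that can be pumped to degree $j+1$. Unambiguity forces the rank of a matrix to fall at each such step, so the process stops by degree $\rho+1$.

## 6 Stack constructions in Simple RNNs

The network for Theorem 2 stores the parser's stack, replacing each stretch of words that are no longer live by a constant-size summary. This leaves $O(m^\delta)$ entries.

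Time is the remaining difficulty. One token can trigger an unbounded chain of reductions, liveness depends on the whole stack, and the network has only one layer of gates per token. We let each entry carry a copy of the few entries that the next several tokens can reach, and we compact the stack in the background.

A block of $b$ tokens can then be processed by a circuit whose depth does not depend on $b$. Choosing $b$ larger than this depth lets the network keep pace with its input. It hides the resulting lag by preparing its answers for every short continuation in advance.

## 7 Discussion and conclusion

The optimality that Hewitt et al. (2020) found for brackets holds for every deterministic grammar with agreement, provided $k\ge m$. The linear dependence on depth does not carry over. Center-embedding depth counts the words that one analysis must remember, whereas a generator must remember the words that *any surviving analysis* may need. Determinism keeps the second quantity polynomial in the first.

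Our constants depend on the grammar and are large. For small $k$, a factor of $\log m$ separates Theorems 2 and 4. Without agreement, a particular grammar can be cheaper than $m^\delta$; a single bracket type needs only a counter. We do not know whether polynomial growth of $\lambda_G$ is decidable for unambiguous grammars, and we make no claim about learning.

## A Appendix outline

In §B we decompose parse trees and prove Theorem 4. In §C we prove Theorem 1. In §D we convert block-processing circuits into Simple RNNs, which we use for Theorem 2 in §E and Theorem 3 in §F. In §G we prove Theorem 5.

## B Preliminaries

### B.1 Decomposing a parse tree

A *frame* from $A$ to $A'$ is a derivation tree with root $A$ whose leftmost leaf is the nonterminal $A'$ and whose other leaves are terminals. It is *trivial* if it is a single node. Write $y(\cdot)$ for the terminal yield and $d(\cdot)$ for depth. When computing the depth of a frame, treat the leaf $A'$ as a word.

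The *load* $c(X)$ of a tree is the depth it would have if its first word also governed a word beyond its end. One-word trees have $c=d=0$. A tree with children $X,X'$ has
$$d=\max\{c(X),d(X')\},\qquad c=\max\{c(X),1+d(X')\}.\tag{1}$$

**Lemma 1.** *Fix a parse tree and a word $t$. Let $X_1,\dots,X_n$ be the maximal subtrees ending before $t$, in order. The tree decomposes uniquely into:*

- *frames $\varphi_i$ from $A_i$ to $A_i'$, for $i\le n$, with $A_1=S$;*
- *binary nodes $A_i'$ with children $X_i$ and $A_{i+1}$;*
- *a tree $\tau$ with root $A_{n+1}$ and first word $t$.*

*Conversely, any such pieces form a parse tree, with yield*
$$y(X_1)\cdots y(X_n)\,y(\tau)\,y(\varphi_n)\cdots y(\varphi_1).$$
*The words pending at $t$ are the first words of those $X_i$ for which $\varphi_i$ is nontrivial. If $o_i$ counts the nontrivial frames before $\varphi_i$, the depth of the tree is the maximum of $o_{n+1}+d(\tau)$ and the numbers $o_i+\max\{c(X_i),d(\varphi_i)\}$.*

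*Proof.* Cut the path from the root to $t$ at its right edges. The left siblings at these edges are the $X_i$. The intervening runs of left edges, with their right siblings, form the frames, and the last run lies in $\tau$.

Only the first word of a constituent can govern a word outside it. Outside $X_i$, its first word governs the word immediately after $X_i$, and the first word of each right sibling in $\varphi_i$. This identifies the words pending at $t$.

At any word of $X_i$ or $\varphi_i$, exactly $o_i$ words preceding $X_i$ are therefore pending. The other pending words are those counted by $c(X_i)$ or $d(\varphi_i)$. The same argument applies to $\tau$. ∎

### B.2 Lower bound of $\lambda_G(m)\log k$

Suppose $u,u'$ are viable, $uz$ is in the language, and $u'z$ is not. Then a generator reaches different states on $u$ and $u'$. Otherwise every token of $u'z$ would have probability at least $\epsilon$.

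*Proof of Theorem 4.* Take a terminal string with $\ell\ge1$ live words. Assign them features in all $k^\ell$ ways. Give the other words feature $1$, and set all marks to $0$. Each resulting prefix is viable.

Suppose two of them differ at the live word $s$. Complete the sentence using a tree that witnesses the liveness of $s$. On one new word governed by $s$, use as mark the feature of $s$ in the first prefix. Use mark $0$ elsewhere. The first completed string is in $L_G(k,m)$. The second is not, since its terminals have only this parse tree. So there are at least $k^\ell$ states. ∎

## C Proving that live words grow as $m^\delta$

### C.1 An automaton for completions

Define an automaton whose states and letters are nonterminals. It has two kinds of edges from $A$ to $B$ on letter $X$:

- a *free* edge if $A\to XB$ is a rule;
- a *paid* edge if there are a nontrivial frame from $A$ to some $A'$ and a rule $A'\to XB$.

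Keep only the states reachable from $S$. The *cost* of a run is its number of paid edges. A position of $\alpha\in N^*$ is *$m$-useful* if some run from $S$ over $\alpha$, of cost at most $m$, pays there. Let $\mu(m)$ be the supremum of the number of $m$-useful positions in a string.

For deterministic $G$ there is a constant $c_G$ such that
$$\mu(m-c_G)\le\lambda_G(m)\le\mu(m)+1.\tag{2}$$

For the upper bound, the parser builds $X_1,\dots,X_n$ before shifting word $t$, so the prefix ending at $t$ determines them. By Lemma 1, every live word other than $t$ begins some $X_i$ at an $m$-useful position of their label string.

For the lower bound, fix one tree for each nonterminal and one frame for each paid edge. Expand $\alpha$ using these trees. Each run of cost at most $m-c_G$ gives a completion of depth at most $m$, and the words at its paid positions are live.

### C.2 Patterns

Let $Z(u)$ be the relation, or Boolean matrix, of state pairs joined by a free run on $u$. Then $Z(uv)=Z(u)Z(v)$. We define sets $P_j$ of triples.

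**Level 1.** Put $(Z(u),p,q)$ in $P_1$ if $Z(u)$ is idempotent and $u$ has runs $p\to p$ and $q\to q$, and a run $p\to q$ of positive cost.

**Level $j+1$.** Put $(EZ(g),p^-,p^+)$ in $P_{j+1}$ if there are states $p,q,q^-,q^+$ such that:

- $(E,p,q)\in P_j$ and $EZ(g)$ is idempotent;
- $E$ contains $(p^-,q^-)$ and $(p^+,q^+)$;
- the possibly empty string $g$ has runs $q^-\to p^-$, $\;q^-\to p$, $\;q\to p^+$ and $q^+\to p^+$.

Let $\delta$ be the number of nonempty sets $P_j$. Each $P_j$ is computable. Indeed, the conditions depend on a string only through its relations of free runs, arbitrary runs, and runs of positive cost. These triples of relations form a finite monoid generated by the letters.

**Lemma 2.** *If $(E,p,q)\in P_j$, there are strings $u_t$, for $t\ge1$, with $Z(u_t)=E$ and with $t^j$ positions, each paid by some run $p\to q$ of cost $O(t)$.*

*Proof.* For $j=1$ take $u^t$.

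For the inductive step take $(u_tg)^{t+1}$, whose free relation is $EZ(g)$. A copy of $u_tg$ has runs $p^-\to p^-$, $p^-\to p$ and $p^+\to p^+$ of cost at most $|g|$. It also has a run $p\to p^+$ of cost $O(t)$ that pays any chosen one of its $t^j$ positions. We can use this last run in any copy except the first, at total cost $O(t)$. ∎

Since all states are reachable, $\mu(m)=\Omega(m^j)$ whenever $P_j$ is nonempty. The next lemma is the converse.

**Lemma 3.** *There is a constant $K$ with the following property for all $j,m\ge1$. If some $\alpha$ has at least $K(Km)^{j-1}$ positions that are $m$-useful, then $P_j$ is nonempty.*

*Proof.* A *witness* is a run from $S$ over $\alpha$ of cost at most $m$. For $j\ge1$, an interval $I$ has *level $j$* if some witness crosses it from $p$ to $q$ with $(Z(I),p,q)\in P_j$. A useful position has level $0$, with a witness that pays there. Fix a witness for each interval considered.

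We claim that the span of $K$ disjoint intervals of level $0$ contains an interval of level $1$. We also claim that, for $j\ge1$, the span of $Km$ disjoint intervals of level $j$ contains one of level $j+1$. The lemma follows by repeatedly grouping consecutive intervals.

Color a pair of intervals $I<I'$ by two pieces of data:

- the free relation of the factor from the start of $I$ up to the start of $I'$;
- the states of both witnesses at both ends of both intervals.

By Ramsey's theorem there is a constant $K_0$ such that any $K_0$ disjoint intervals include four whose pairs all have the same color. Put $K=3K_0$.

If $j\ge1$, first draw an arrow from $I$ to $I'\ne I$ when the witness of $I$ pays inside $I'$. Out-degrees are at most $m$, so the underlying graph is $(2m+1)$-colorable. We may therefore keep $K_0$ intervals with no arrows among them. If $j=0$, omit this step.

Choose $I_1<I_2<I_3<I_4$ whose pairs have one color. Their common free relation $E'$ is idempotent. The color also provides states such that:

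- each witness crosses the earlier intervals from $p^-$ to $q^-$;
- each witness crosses the later intervals from $p^+$ to $q^+$;
- the first three witnesses cross their own intervals from $p$ to $q$.

Let $g$ be the factor between $I_2$ and $I_3$, so that $Z(I_2)Z(g)=E'$. On $g$, witnesses $4,3,2,1$ respectively give runs
$$q^-\to p^-,\qquad q^-\to p,\qquad q\to p^+,\qquad q^+\to p^+.$$

If $j\ge1$, witnesses $4$ and $1$ cross $I_2$ for free, so $(E',p^-,p^+)\in P_{j+1}$. If $j=0$, the string $(I_2g)^2$ has loops at $p^-$ and $p^+$ and a paying run $p^-\to p\to p^+$, so the same conclusion holds.

Finally, the interval from the start of $I_2$ up to the start of $I_4$ has free relation $E'$, and witness $3$ crosses it from $p^-$ to $p^+$. It has level $j+1$. ∎

### C.3 Bounding the exponent

**Lemma 4.** *If $G$ is unambiguous, then $P_{\rho+2}$ is empty.*

*Proof.* Two runs with the same endpoints, input, and sequence of paid edges must be equal. To see this, precede both by the same run from $S$ and assemble parse trees from fixed trees and frames. The yields agree, so the trees agree, and Lemma 1 recovers the runs. This has two consequences.

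First, free runs with given endpoints and input are unique. Hence $Z(uv)=Z(u)Z(v)$ also holds over the integers. An idempotent matrix has rank equal to its trace. For nonempty $u$, a nonzero diagonal entry of $Z(u)$ belongs to a right-recursive nonterminal. Thus every matrix in $P_1$ has rank at most $\rho$.

Second, if a string $v$ has free loops at $r$ and $r'$, then no run $r\to r'$ on $v$ pays. Otherwise, on $vv$, we could take this run in either copy and obtain two runs with the same sequence of paid edges.

We now show that each step from $E$ to $E'=EZ(g)$ in the definition lowers the rank. If it does not, the two matrices have the same column space. Since $E'$ is idempotent, $E'E=E$. Take $u=u_1$ from Lemma 2 and set $v=ugugu$. Then $Z(v)=E'E'E=E$.

Because $E$ is idempotent, each of its pairs is joined by arbitrarily long $E$-paths, and these must repeat a state. So there are $r,r'$ such that $E$ contains $(r,r)$, $(r,q^-)$, $(p^+,r')$ and $(r',r')$. The string $v$ has free loops at $r$ and $r'$. It also has the run
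$$r\xrightarrow{u}q^-\xrightarrow{g}p\xrightarrow{u}q\xrightarrow{g}p^+\xrightarrow{u}r',$$
which can be chosen to pay in its middle part. This contradicts the second consequence.

Every matrix in $P_j$ therefore has rank at most $\rho+1-j$. ∎

*Proof of Theorem 1.* Lemma 4 gives $\delta\le\rho+1$, so $\delta$ is computable. Since $P_{\delta+1}$ is empty, Lemma 3 gives $\mu(m)<K(Km)^\delta$. For $\delta\ge1$, Lemma 2 gives the matching lower bound, and (2) transfers both bounds to $\lambda_G$. For $\delta=0$, the lower bound holds because some sentence has at least two words. ∎

## D Proving generation from block circuits

Circuits consist of NOT gates and AND and OR gates of unbounded fan-in. Their size is their number of gates.

Fix a block length $b\ge3$. The *table* of a viable prefix $u$ has a row for each terminal string $v$ with $|v|\le2b$. If $v$ can follow $u$, its row says which symbols of $\Sigma\cup\{\omega\}$ can come next.

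We use features in this section only for deterministic grammars, where each possible next terminal has a unique governor. The row then also identifies that governor, either by its position in $v$ or, if it lies in $u$, by its feature. For a language without features, omit this information and read $\log k$ as $1$.

**Lemma 5.** *Suppose every viable prefix of length divisible by $b$ has an $M$-bit state that contains its table at fixed locations. Suppose a circuit of size at most $M$ and depth at most $b-2$ maps this state and the next $b$ tokens to the next state. Then a Simple RNN with $O(bM)+2^{O(b)}\log k$ units generates the language.*

*Proof.* After scaling its weights, a saturating unit computes any threshold function of $h_{t-1}$ and $x_t$. We may also choose any binary initial state, by replacing some units with their complements.

**State updates.** The network contains:

- a cyclic one-hot counter for $t\bmod b$, and a flag that turns on at time $b$;
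- a shift register of the last $2b$ tokens, with features and marks in binary;
- an $M$-bit state register;
- the circuit, padded with copy gates to have exactly $b-2$ layers.

At time $rb$, for $r\ge1$, the state register holds the state after $r-1$ blocks, and block $r$ is in the shift register. The next state reaches the circuit's outputs at time $(r+1)b-2$.

One step later, we set a unit $\mathit{load}$ to $1$ and copy each output to a unit $\mathit{new}$. These units are $0$ at all other times, as arranged by the counter and flag. Each register bit $R$ is updated by the threshold test
$$R+2\,\mathit{new}-\mathit{load}\ge1.$$
It therefore takes its new value at time $(r+1)b$, as required.

**Reading the table.** When $h_t$ is computed, the stored state lags by at most $2b$ tokens, including the current one. The counter and flag determine the lag.

For each pair $(v,a)$, add a unit that tests whether these tokens have terminals $v$ and the table allows $a$ after $v$. This is a conjunction of literals of $h_{t-1}$ and a condition on $x_t$, so it takes one step. The sum over $v$ of these units, $Y_a$, indicates whether $a$ is legal next.

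In the same way, add conjunction units for each $v$, each $a$, each possible source of the governor's feature, and each bit position $j$ and value $e$. The source is the table, a slot of the shift register, or the current input. Summing over $v$ and the source gives $Y_{a,j,e}$, which indicates that $a$ is legal and bit $j$ of its governor's feature equals $e$. There are $2^{O(b)}\log k$ such units.

Initialize these units so that $Y_a$ is correct at time $0$ and every $Y_{a,j,e}$ is $1$. The latter will exclude nonzero marks on the first word.

**The generating distribution.** Write $g_j$ for bit $j$ of $g$. Give token $(a,i,g)$ the logit
$$\zeta\Big(Y_a-1-\mathbf 1[g\ne0]\sum_jY_{a,j,1-g_j}\Big),$$
and give $\omega$ the logit $\zeta(Y_\omega-1)$. These are affine in $h_t$.

After a viable prefix, legal tokens have logit $0$ and illegal ones have logit at most $-\zeta$. If there are $\nu$ tokens including $\omega$, the softmax denominator lies between $1$ and $\nu$. Taking $\epsilon=1/\nu$ and $\zeta>\ln\nu$ separates legal from illegal tokens. Every member passes this test at every token, and every nonmember fails at its first illegal token. ∎

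## E Proving generation in $O(m^\delta\log km)$ hidden units

Let $G$ be deterministic. If $\delta=0$, then $\mu<K$, so every run has cost less than $K$ and every tree has depth less than $K$. In that case we replace $m$ by the constant $\min(m,K)$.

### E.1 A stack that accounts for depth

After shifting the last word of a nonempty viable prefix, the parser holds the trees $X_1,\dots,X_n$ of Lemma 1, with that word on top. Call these $n+1$ objects *cells*. Cell $i$ stores:

- its root label or terminal, and the state of the parser's automaton below it;
- the feature of its first word;
- its load $c_i$, which is $0$ for the top cell;
- a vector $F_i$, defined next.

For a paid edge $e$, let $\kappa(e)$ be the least depth of a frame that gives rise to it. For a free edge, let $\kappa(e)=0$. A run is *admissible* if each of its edges $e_j$ satisfies
$$o_j+\max\{c_j,\kappa(e_j)\}\le m,$$
where $o_j$ is the cost before that edge. Let $F_i(A)$ be the least cost of an admissible run from $S$ to $A$ over cells $1,\dots,i-1$, or $\infty$ if there is none. Lower cost never hurts admissibility. Hence $F_{i+1}$ follows from cell $i$ by a constant number of comparisons and increments.

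Let $\kappa(A,a)$ be the least depth of a tree with root $A$ and first terminal $a$, or $\infty$ if there is none. By Lemma 1, a stack with top terminal $a$ can be completed within depth $m$ exactly when
$$F_{n+1}(A)+\kappa(A,a)\le m\quad\text{for some }A.\tag{3}$$

The first word creates cell $1$. On each later terminal the parser makes one *move*: it reduces the top word, absorbs cells $n,n-1,\dots,j$ into a single tree, and shifts the terminal. We say that the move *lands* on $j$, with $j=n+1$ if nothing is absorbed.

The first word of cell $j$ governs the new word. Cell $j$ receives a new label. If $j\le n$, then by (1) its load becomes
$$\max\{c_j,\;1+\max_{i>j}c_i\}.$$
The new top cell is $j+1$, and (3) decides whether the move is legal.

The symbol $\omega$ is legal exactly when the parser accepts. In that case all frames are trivial, so the depth is $\max_i c_i$, which is at most $m$ by viability.

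### E.2 Compacting the stack

Absorbing a cell is described by a finite table. Given the label of the tree above the cell and the lookahead, it returns a new label and one of *continue*, *shift*, *accept* or *error*.

A *gap* replaces consecutive cells below the top by three items:

- the composition of their tables, with *shift* changed to *error*;
- their maximum load;
- the free relation $Z$ of their labels.

Adjacent gaps merge in the same way. We call cells and gaps *entries*. Retained cells keep their stored data.

Moves on a stack with gaps are exact, except that a move that would land inside a gap is reported as illegal. A legal move lands on a cell whose first word is live. Also, a word that has ceased to be live cannot become live again. So all answers remain correct provided that no live cell is put into a gap.

Compaction takes two passes. The first runs downward and computes a budget vector $B_i$. For the top entry, every budget is $m$. Below it, $B_i(A)$ is the maximum of $B_{i+1}(A')$ minus the edge cost, over all edges $A\to A'$ across entry $i$. A gap offers only its free pairs, and negative budgets are replaced by $-\infty$. We keep the top cell, and we keep cell $i$ if some paid edge $A\to A'$ across it satisfies
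$$F_i(A)+1\le B_{i+1}(A').$$
The second pass runs upward and merges everything else into gaps.

Every live cell is kept. Its witnessing tree gives an admissible run of cost at most $m$ that pays only at live cells, and hence never inside a gap. Conversely, every kept cell below the top is an $m$-useful position of the uncompressed stack. The result therefore has at most
$$H=2\mu(m)+2=O(m^\delta)$$
entries.

### E.3 Looking several moves ahead

Let $J(i)$ be the set of entries on which a move can land after entering entry $i$ from above, over all incoming labels and lookaheads. Put $J(0)=\emptyset$. Then $|J(i)|\le|N||\Sigma|$. Define
$$D_0(i)=\emptyset,\qquad D_{r+1}(i)=\bigcup_{j\in J(i)}\big(\{j\}\cup D_r(j-1)\big).$$

A move landing on $j$ leaves the entries below $j$ unchanged. So among entries $1,\dots,i$, the next $r$ moves can land only in $D_r(i)$, whatever lies above entry $i$. These sets increase with $r$, and their size is bounded in terms of $r$ and $G$. Since $J(i+1)\subseteq\{i+1\}\cup J(i)$, we also have
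$$D_r(i+1)\subseteq\{i+1\}\cup D_r(i).\tag{4}$$

The *view* of entry $i$ is the list of entries $1,\dots,i$ with everything outside $D_{2b+1}(i)$ merged into gaps. Its retained cells are tagged with their addresses. A view has bounded length. By (4), the view of $i+1$ can be computed from the view of $i$ and entry $i+1$.

Store the stack in an array, with a view beside each entry below the top. The top cell and the view beneath it suffice to simulate any $2b+1$ moves. They therefore give the table required by Lemma 5.

To process a block, read these two objects and simulate its $b$ moves. This gives the lowest modified address $j$ and at most $b+1$ replacement entries. Read the view of $j-1$, compute the new views, and write everything back. The number of these read, compute and write stages does not depend on $b$.

### E.4 Compacting in the background

One *round* processes one block. Divide the rounds into epochs of length $4H$. We maintain that the array has at most $(4b+1)H$ entries when an epoch begins.

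At the start of an epoch, copy the array. The original continues to process blocks and supply tables, and the incoming blocks are recorded in a log.

During the first $2H$ rounds, run the two compaction passes on the copy, handling $4b+1$ consecutive entries per round. The second pass writes a new array and computes its views.

During the remaining $2H$ rounds, replay the log on the new array at two blocks per round. Each block has arrived by the time it is needed, and the new array catches up as the epoch ends. It then replaces the original.

Each token adds at most one entry. The new array therefore has at most $H+4Hb$ entries, which maintains the invariant. All arrays, and the log, have $O(bH)$ entries.

### E.5 Counting hidden units

Every compute stage above is a bounded program on a bounded number of fields, with bounds depending on $G$ and $b$. The fields are finite labels, features, and integers of $O(\log m)$ bits. We include $0$, $m$ and the epoch boundaries among the inputs, and represent infinities by labels. The programs only branch on labels, compare integers, add constants, and copy fields.

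Such a program has a circuit of *absolute* constant depth. Each output is a label, a copied feature, or an input integer plus a bounded constant. Which one it is depends only on the input labels and on boundedly many comparisons $x+c\le x'$ between inputs.

Compute all these sums and comparisons in parallel, using the standard constant-depth circuits for addition and comparison. Then make all decisions with one formula in disjunctive normal form, and select the outputs. For fixed $b$ the size is $(\log m)^{O(1)}+O(\log k)$.

A bounded number of parallel array accesses also takes absolute constant depth. Use an address-equality test for each location, followed by selection. For fixed $b$ this takes $O(H\log km)$ gates, as does copying an array.

A round consists of a fixed number of these stages. Its depth is therefore at most a constant $D$ independent of $b$. Choose $b=D+2$. Lemma 5 applies with $M=O(m^\delta\log km)$. Omitting features gives the bound for $L_G(m)$. This proves Theorem 2. ∎

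## F Extending to all grammars

It suffices to treat $L_G(m)$. For fixed $k$, agreement can be built into the grammar using the rules
$$(A,i,g)\to(B,i,g)(C,j,g')\ \text{ for }g'\in\{0,i\},\qquad (A,i,g)\to(a,i,g),$$
one family for each rule of $G$, with start symbols $(S,i,0)$. This preserves depth and cannot increase the number of live words. Having several start symbols does not affect the argument.

### F.1 A left-corner automaton

We use a nondeterministic stack with one item $(A,B)$ for each word read so far that will govern a future word. Here $A$ labels the largest constituent beginning at that word. The symbol $B$ labels the smallest constituent that begins there and contains the latest word.

Reading a terminal $a$ has two steps.

1. For the top item $(A,B)$, choose a rule $B'\to BC$. Replace the item by $(A,B')$; if $B'=A$, it may be deleted instead. Require that the height now be at most $m$.
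2. Choose a rule $C'\to a$. Push $(C,C')$; if $C'=C$, the push may be omitted.

For the first word, skip step 1 and let $C$ be a start symbol. Accept when the stack is empty after the last word. Accepting runs correspond to parse trees of depth at most $m$, because the height in step 1 is the number of pending words.

The automaton inspects only the top item. So a stack can be emptied exactly when, for every $h$, its item at height $h$ is *completable*: with that item on top, some input brings the height down to $h-1$. For fixed $m$ this depends only on the item and $h$, and we hard-wire it.

### F.2 Sharing stacks in a graph

Use a node $(s,h,A)$ for a word $s$ pushed at height $h$ with first component $A$. Draw an arc labeled $B'$ from this node to $(s',h-1,A')$ if some run makes that push onto the item $(A',B')$ of word $s'$. Pushes at height $1$ point to a sink. A source has labeled arcs to the current top items, and an arc to the sink if the stack can currently be empty.

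A run never looks below an item while that item remains on the stack. Runs sharing a node can therefore be spliced at its push. It follows that source-to-sink paths represent exactly the reachable stacks.

Trim the graph by deleting arcs into items that are not completable, and then deleting nodes that lie on no source-to-sink path. Its paths now represent exactly the reachable stacks that can be emptied. No discarded stack can lead to such a stack later. Every remaining node belongs to a live word, so there are at most
$$n=\lambda_G(m)(m+1)|N|+2$$
nodes, including the source and sink. We store adjacency matrices and the pair $(h,A)$ for each node. The positions $s$ need not be stored.

### F.3 Updating the graph

Fix a string $v$ of length at most $2b+1$. It contributes $O(bm)$ candidate nodes. Whether a run on $v$ creates a given new arc depends only on the old height and the top $|v|+1$ old items, together with the identity of the target if that is an old node.

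There are $(m+2)2^{O(b)}$ choices of height and items. For each choice, the old nodes reached from the source along those items are found by a product of $O(b)$ Boolean matrices. This takes depth $O(\log b)$. Each new arc is a hard-wired disjunction of these results. Arcs out of the old nodes are retained, and the source arcs are replaced.

Trimming is a reachability computation. Packing the surviving nodes into $n$ slots requires counting and selection. Both have polynomial-size circuits of depth $O(\log n+\log b)$.

Perform this computation for every block in parallel and select the actual one. Then repeat it for all strings of length at most $2b+1$ to obtain the table. A terminal is legal if the resulting graph has a source-to-sink path. The symbol $\omega$ is legal if the source points directly to the sink. The first block is handled by table lookup.

The resulting circuit has size $n^{O(1)}2^{O(b)}$ and depth $O(\log n+\log b)$. For $b=\lceil C\log n\rceil$ with $C$ a sufficiently large constant, its depth is at most $b-2$. Lemma 5 gives a Simple RNN with $n^{O(1)}$ units. This proves Theorem 3. ∎

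## G Proving that the bounds are attained

### G.1 Every polynomial degree

Let $\Delta=\{0,1,a_1,\dots,a_\rho\}$. The terminals are $\#$, the letters $x\in\Delta$, and commands $\bar x$ for $x\in\Delta$. Take the rules $Q_x\to x$ and $\bar Q_x\to\bar x$, together with
$$\begin{aligned}
Y&\to\#\mid Q_xR_x &&(Y\in\{S,T_1,\dots,T_\rho\},\ x\in\Delta),\\
T_j&\to Q_xT_j &&(x\ne a_j),\\
R_x&\to S\,\bar Q_x &&(x\in\{0,1\}),\\
R_{a_j}&\to T_j\,\bar Q_{a_j}.
\end{aligned}$$

The sentences are the strings $u\#z$ in which the commands $z$ erase $u$ from right to left. A bit command erases the last letter, which must be that bit. The command $\bar a_j$ erases back through the last $a_j$. Exactly the $T_j$ are right-recursive.

The grammar is LR(1), because every reduction is determined by the top two stack symbols and the lookahead:

- Letters and commands reduce immediately to $Q_x$ and $\bar Q_x$.
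- A top symbol $\bar Q_x$ completes $R_x$.
- Both $\#$ and $Q_xR_x$ reduce to $T_j$ if the lookahead is $\bar a_j$, and to $S$ otherwise.
- The pair $Q_xT_j$ reduces exactly when $x\ne a_j$.

Every dependency between nonadjacent words ends at a command. So the depth of $u\#z$ is at most $|z|$.

Set $n=\lfloor m/(\rho+1)\rfloor$. An array of order $0$ is a row of $n$ bits. An array of order $j$ consists of $n$ arrays of order $j-1$, each preceded by $a_j$. An array of order $\rho$ holds $n^{\rho+1}$ bits.

Such an array can be erased with $(\rho+1)n$ commands that repeat any chosen row. At order $j$, use one command $\bar a_j$ for each of the $n$ parts. Just before the command for the part containing the chosen row, erase that part's contents recursively.

These commands fail on any array of the same shape that differs in that row. Thus the prefixes $u\#$ are viable and pairwise distinguishable in $L_G(m)$. By §B.2, a generator needs $n^{\rho+1}$ bits. Theorem 2 then forces $\delta\ge\rho+1$, and Theorem 1 gives equality.

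### G.2 An exponential unambiguous grammar

Consider
$$\begin{aligned}
S&\to J\,1\,Y, & J&\to Jf\mid J0\mid J1\mid \diamond,\\
Y&\to f\,Y\,r\mid T\,f\,Y\,\ell\mid\#, & T&\to TTf\mid0\mid1.
\end{aligned}$$
When a sentence is parsed top-down from right to left, the next letter determines each rule. So the grammar is unambiguous, and it remains so when binarized with fresh nonterminals.

Let $\tau$ be the postfix notation of a complete binary tree of height $n$, with internal nodes $f$ and bits at its leaves. Let $z\in\{\ell,r\}^n$.

The first letter of $z$ selects the innermost recursive rule for $Y$. The letter $r$ consumes the final $f$ of $\tau$ and exposes the right subtree. The letter $\ell$ also consumes that subtree and exposes the left one. Continuing in this way, $\diamond\tau\#z$ is a sentence exactly when the leaf at address $z$ is $1$.

In the parse tree of such a sentence, each root-to-leaf path has $O(n)$ edges, apart from one run of left edges through $J$. By Lemma 1 its depth is at most $Cn$ for a constant $C$.

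Take $n=\lfloor m/C\rfloor$. The $2^{2^n}-1$ prefixes $\diamond\tau\#$ with at least one leaf equal to $1$ are viable. Any two are distinguished by the address of a leaf where they differ. A generator therefore needs $2^{\Omega(m)}$ bits. This completes the proof of Theorem 5. ∎
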